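# Uncomputable optimal input-to-state stability gains of three-dimensional hyperbolic systems with pointwise bounded boundary inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-dimensional approximations have recently been proposed as a source of input-to-state stability (ISS) gains for parabolic boundary control systems. We ask whether a finite computation can certify a nearly optimal gain for a hyperbolic system, and show that in general it cannot. We consider symmetric hyperbolic systems with constant rational coefficients in a three-dimensional periodic channel. The state is measured in $L^2$, and the real boundary input in the supremum norm over time and boundary. We prove that the positive optimal gains of these systems are exactly the positive lower semicomputable real numbers. All of them occur for systems with three inputs whose free evolution vanishes in finite time. Hence there is a system whose response to every rational step input is computable, but whose optimal gain has no computable approximation that converges from above or has a computable error bound. Moreover, for some $\varepsilon>0$, no algorithm finds a valid gain within the factor $1+\varepsilon$ of the optimal one for all such systems. The proof turns the worst-case input into a locally testable encoding of a solution of a Diophantine equation.

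## 1. Introduction

An input-to-state stability (ISS) estimate [17] bounds the state of a system by a decaying contribution of the initial value and a function of the input size, called the gain. The existence of such estimates for partial differential equations has been studied in depth [10, 13]. Small-gain arguments and a posteriori error bounds, however, need the value of the gain. Motivated by error certificates for physics-informed neural networks, Hillebrecht and Unger [8] proposed to obtain it from discretizations. For analytic semigroups, and under convergence assumptions on the scheme, they express a valid gain as a limit of finite-dimensional quantities. They name hyperbolic problems as a direction for future work.

A limit becomes a certificate only if one knows how far a finite stage is from it. This manuscript shows that, for optimal gains of hyperbolic systems, such knowledge can be unattainable by any method.

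Specifically, let $\mathbb T=\mathbb R/\mathbb Z$ and $\Omega=(0,1)\times\mathbb T^2$, with points $p=(z,y,w)$. We study the boundary control systems

$$
\left\{\begin{aligned}
&\partial_t x+A_0\partial_z x+A_1\partial_y x+A_2\partial_w x=Qx,\\
&x|_{z=0}=K\,x|_{z=1}+Gu,\\
&x|_{t=0}=x_0,
\end{aligned}\right.\tag{1.1}
$$

with state space $X=L^2(\Omega;\mathbb R^N)$ and input $u(t,y,w)\in\mathbb R^m$. The matrix $A_0$ is diagonal and positive definite, and $A_1,A_2$ are symmetric. All six matrices are constant. If their entries are rational, we call (1.1) a *rational system*. This is the three-dimensional version of a standard model of hyperbolic boundary control [3]. The ISS estimate in question is

$$
\|x(t)\|_X\le\beta(\|x_0\|_X,t)+\gamma(\|u\|_\infty),\qquad
\|u\|_\infty=\operatorname*{ess\,sup}_{t,y,w}|u(t,y,w)|.\tag{1.2}
$$

By linearity, the least valid gain has the form $\gamma(s)=\gamma_*s$. We obtain three results.

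1. Diophantine equations can be tested by finitely many translation-invariant conditions on bounded functions on $\mathbb T^3$. The tolerance of the test does not depend on the size of the solution (Theorem 3.5).
2. A positive number is the optimal gain $\gamma_*$ of an ISS rational system if and only if it is the supremum of a computable sequence of rationals. One may require $m=3$ and a free evolution that vanishes in finite time (Theorem 4.3). In particular, $\gamma_*$ can be uncomputable (Corollary 5.1).
3. For some $\varepsilon>0$, no algorithm distinguishes $\gamma_*\le1-\varepsilon$ from $\gamma_*\ge1+\varepsilon$. This holds within a one-parameter family of rational systems with diagonal $A_0,A_1,A_2$ (Theorem 5.2).

These statements concern nearly optimal gains in the norms of (1.2). They do not exclude the computation of conservative gains.

For finite-dimensional linear systems with rational data, the energy gain can be enclosed with certified accuracy [15]. Undecidability is known for stability questions about switched systems [5] and polynomial vector fields [11], whereas (1.1) is linear and time-invariant. Solutions of the wave equation can be uncomputable in the uniform norm [14], but hyperbolic solution operators are computable in suitable Sobolev or smooth settings [16, 18]. Our obstruction is not of that kind, since individual responses of (1.1) are computable. The form of Theorem 4.3 follows the characterization of entropies of multidimensional subshifts by Hochman and Meyerovitch [9].

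Two ideas in the proof come from elsewhere. Encoding a solution of polynomial equations by characters, and checking it through linearity and product tests, is a device from probabilistically checkable proofs [1, 4, 6]. Our product test uses the carry cocycle on $\mathbb T^2$ and the associated 3-cocycle on $\mathbb T^3$. Austin [2, Examples 1.6 and 1.7, Theorems A and B] identified these as nondegenerate solutions of functional equations, and proved that different classes of solutions stay a positive distance apart. We give a direct proof of the rigidity statement that we need.

**Organization of the manuscript.** Section 2 collects the background and states the problems. Section 3 constructs the test, and Section 4 realizes it by a system (1.1). Section 5 applies the construction to the halting problem. Section 6 discusses the scope of the results.

**Notation.** We write $\mathrm e(s)=\exp(2\pi i s)$, and $\{s\}\in[0,1)$ for the fractional part. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the $L^2$ norm. Fourier coefficients carry a hat. All functions are measurable, and identities hold almost everywhere. We identify $\Omega$ with $\mathbb T^3$ up to a null set.

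## 2. Preliminaries and problem statements

We first recall the facts from computability theory that we use. We then define the optimal gain and formulate two versions of the certification problem.

### 2.1. Computable numbers and Diophantine sets

**Definition 2.1.** A set of integer tuples is *computably enumerable* if an algorithm lists its elements. A real number is *lower semicomputable* if it is the supremum of a computable sequence of rationals. It is *computable* if it is also the infimum of such a sequence.

Fix a standard enumeration of Turing machines. The set $\mathcal H\subset\mathbb N$ of machines that halt on empty input is computably enumerable, and its complement is not.

**Theorem 2.2** (Davis, Putnam, Robinson, Matiyasevich [12]). *Let $\mathcal D\subset\mathbb Z^2$ be computably enumerable. There is a finite system of equations in integer variables $Y_0,\dots,Y_\nu$, each of the form*

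$$
Y_i+Y_j=Y_l\qquad\text{or}\qquad Y_iY_j=Y_l,\tag{2.1}
$$

*which has a solution with $(Y_0,Y_1,Y_2)=(1,n,k)$ if and only if $(n,k)\in\mathcal D$.*

The form (2.1) follows from the usual statement with one polynomial by introducing a variable for each intermediate sum and product.

### 2.2. Hyperbolic boundary control systems and their ISS gains

**Lemma 2.3.** *Every rational system is well posed in $X$, and*

$$
\|x(t)\|_X\le M\exp(\omega t)\big(\|x_0\|_X+\|u\|_{L^2((0,t)\times\mathbb T^2)}\big)\tag{2.2}
$$

*with constants $M,\omega$ computable from its matrices. If $x_0=0$, $T\in\mathbb N$, and $u$ is a step function with rational values on rational boxes, then $x(T)$ can be computed in $X$ to any prescribed accuracy.*

*Proof.* Expand in a Fourier series in $(y,w)$. The mode $(k_1,k_2)$ solves a one-dimensional system with diagonal transport part and zero-order matrix $Q-2\pi i(k_1A_1+k_2A_2)$. This system is solved uniquely by characteristics and Picard iteration.

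Choose $\kappa\in\mathbb N$ with $\exp(\kappa)A_0\ge2K^\top A_0K$, and differentiate the weighted energy $\int_0^1\exp(\kappa z)|\hat x|^2\,dz$. The terms containing $k_1,k_2$ are skew-Hermitian and drop out. The boundary terms are at most $2\langle A_0G\hat u,G\hat u\rangle$. Gronwall's lemma gives a bound that is uniform in the mode, and summation gives (2.2).

For a step input, (2.2) and Parseval's identity give a computable bound for the error of truncating the Fourier series. In each remaining mode, the Picard iterates are explicit piecewise polynomials and converge at a known factorial rate. ∎

**Definition 2.4** ([17]). The system is *ISS* if (1.2) holds with comparison functions $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$. Such a function $\gamma$ is a *valid gain*. The *optimal gain* is

$$
\gamma_*=\sup\{\|x(T)\|_X:\ T>0,\ x_0=0,\ \|u\|_\infty\le1\}.
$$

For an ISS system, superposition shows that $\gamma\in\mathcal K$ is valid exactly when $\gamma(s)\ge\gamma_*s$ for all $s$.

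We call the system *nilpotent* if there is a time $T_0$ such that all solutions with $u=0$ vanish for $t\ge T_0$. The state then depends only on the last $T_0$ time units of the input and, for $t<T_0$, on $x_0$. By (2.2), a nilpotent system is ISS.

**Lemma 2.5.** *The optimal gain of an ISS rational system is lower semicomputable.*

*Proof.* By time invariance, it suffices to take $T\in\mathbb N$ in Definition 2.4. Rational step inputs with $\|u\|_\infty\le1$ are $L^2$-dense among all inputs with $\|u\|_\infty\le1$. Enumerate them and apply Lemma 2.3. ∎

The same density shows that $\gamma_*$ is unchanged if inputs are taken in $L^\infty(0,\infty;L^\infty(\mathbb T^2;\mathbb R^m))$, which is the format of [8].

### 2.3. Problem statements

Lemma 2.5 supplies lower bounds for $\gamma_*$, whereas (1.2) requires upper bounds.

**Problem 2.6.** Given a tolerance $\varepsilon>0$, find an algorithm that takes an ISS rational system and returns a rational $g$ with $\gamma_*\le g\le(1+\varepsilon)\gamma_*$.

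The second problem allows a method tailored to a single system.

**Problem 2.7.** Given one ISS rational system, find a computable sequence of rationals $g_n\to\gamma_*$ such that either $g_n\ge\gamma_*$ for all $n$, or $|g_n-\gamma_*|$ is bounded by a computable null sequence of rationals.

For example, $g_n$ may be a gain computed from the $n$th finite-dimensional approximation. We place no restriction on how it is obtained.

## 3. Encoding of Diophantine equations by functions on the torus

We represent an integer in two ways, as the frequency of a character and as the degree of a carry function. We first show that both representations are stable under small errors (Lemma 3.3). We then compare products of a frequency and a degree (Lemma 3.4). Theorem 3.5 combines the two steps.

For $d=(d_0,d_1,d_2)\in\{0,1\}\times\mathbb Z^2$, put

$$
E_d\phi(p)=\int_0^1\phi(p+sd)\,ds .
$$

These operators are commuting orthogonal projections on $L^2(\mathbb T^3)$.

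**Definition 3.1.** A *test* has finitely many unknowns $\phi_j:\mathbb T^3\to[-1,1]$ and finitely many conditions of the following types:

- (T1) $P(\phi_1(p),\phi_2(p),\dots)=0$, where $P$ is a polynomial with rational coefficients;
- (T2) $\phi_j=E_d\phi_j$;
- (T3) $\phi_i=\phi_j(\cdot+\sigma)$, where $\sigma=(0,\tfrac12,0)$ or $\sigma=(0,0,\tfrac12)$.

A *candidate* is any choice of the unknowns. Its *defect* is the largest $L^2$ norm of the difference between the two sides of a condition. A *solution* is a candidate with defect zero.

A complex unknown is a pair of real unknowns. We use three kinds of *declarations*. A complex unknown is declared unimodular by $|f|^2=1$, and a real unknown is declared binary by $\chi^2=\chi$. Dependence on fewer variables is declared by (T2) with the following directions.

| Variables | Direction $d$ |
|---|---|
| $(y,w)$ | $(1,0,0)$ |
| $(z,w)$ | $(0,1,0)$ |
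| $(y,z)$ | $(0,0,1)$ |
| $(y+z,w)$ | $(1,-1,0)$ |
| $(z,y+w)$ | $(0,1,-1)$ |
| $(y,z+w)$ | $(1,0,-1)$ |
| $(y+z,z+w)$ | $(1,-1,-1)$ |

Two of these conditions declare dependence on just one of $y$, $z$, $w$, $y+z$ or $y+w$.

Below, $\delta$ is the defect of a candidate. Constants in $O(\cdot)$ may depend on the polynomials and on the number of conditions. They depend neither on the candidate nor on the directions $d$.

Every candidate can be *rounded* as follows. First average each unknown over the directions that declare its variables. Then pass to a nearest unimodular or binary value, where this is declared. Since

$$
\big||f|-1\big|\le\big||f|^2-1\big|,\qquad \operatorname{dist}(\chi,\{0,1\})\le2|\chi^2-\chi|,
$$

each unknown changes by $O(\delta)$ in $L^2$. Afterwards all declarations hold exactly, and all other conditions hold up to $O(\delta)$.

The next lemma is the linearity test of [6], with the Fourier proof of [4].

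**Lemma 3.2.** *Let $g_1,g_2,g_3$ be unimodular functions on $\mathbb T$, and put $\eta=\|g_1(s)g_2(t)-g_3(s+t)\|_{L^2(\mathbb T^2)}$. Let $k$ maximize $|\hat g_1(k)|$. Then $|\hat g_1(k)|\ge1-\eta^2/2$, and there are unimodular constants with $c_3=c_1c_2$ and*

$$
\|g_i-c_i\,\mathrm e(k\,\cdot)\|\le4\eta,\qquad i=1,2,3.
$$

*Proof.* By Parseval's identity and the Cauchy–Schwarz inequality,

$$
1-\eta^2/2=\operatorname{Re}\sum_l\hat g_1(l)\hat g_2(l)\overline{\hat g_3(l)}\le|\hat g_1(k)|.
$$

After multiplying each $g_i$ by $\mathrm e(-k\,\cdot)$, we may assume $k=0$. The phase $c_1$ of $\hat g_1(0)$ satisfies $\|g_1-c_1\|\le\eta$. Substituting $s$ for $s+t$ gives $\|c_1g_2(t)-g_3(s)\|\le2\eta$. Hence some value $c_2=g_2(t_0)$ satisfies $\|g_3-c_1c_2\|\le2\eta$. The triangle inequality gives $\|g_2-c_2\|\le4\eta$. ∎

We use three groups of unknowns.

- A *character* consists of unimodular $f(w)$, $f'(y)$, $f''(y+w)$, subject to $ff'=f''$.
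- A *wave over* $v\in\{y,z,y+z\}$ consists of unimodular $F(v,w)$, $F'(v,v')$, $F''(v,v'+w)$, subject to $FF'=F''$. Here $v'=y$ if $v=z$, and $v'=z$ otherwise.
- A *carry* consists of real $h_1(y)$, $h_2(z)$, $h_3(y+z)$ and binary $\chi(y,z)$, subject to $h_1+h_2-h_3=\chi$.

Their *standard solutions* are

$$
f=\mathrm e(aw),\qquad F=\mathrm e(k(v)w),\qquad h_i(s)=\{bs\},
$$

where $a,b\in\mathbb Z$ and $k:\mathbb T\to\mathbb Z$. The auxiliary functions are $f'=\mathrm e(ay)$ and $F'=\mathrm e(k(v)v')$, and the conditions determine $f''$, $F''$ and $\chi$.

**Lemma 3.3.** *For a rounded candidate, the following statements hold with unimodular $c,c',c(v)$.*

1. *Each character has an integer* frequency *$a$ with $\|f-c\,\mathrm e(aw)\|+\|f'-c'\mathrm e(ay)\|=O(\delta)$.*
2. *Each wave satisfies $\|F-c(v)\mathrm e(k(v)w)\|=O(\delta)$ for some $k:\mathbb T\to\mathbb Z$.*
3. *Each carry has an integer* degree *$b$ and real functions $\tilde h_i$ with $\|\tilde h_i-h_i\|=O(\delta)$ and $\mathrm e(\tilde h_1(s))=c\,\mathrm e(bs)$, such that*
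$$
\tilde h_1(y)+\tilde h_2(z)-\tilde h_3(y+z)=\chi(y,z)\tag{3.1}
$$
*holds exactly outside a set of measure $O(\delta^2)$.*

*Proof.* The first statement is Lemma 3.2. For the second, note that $(y,z)\mapsto(v,v')$ preserves measure. Apply Lemma 3.2 for each $v$ and integrate the squared estimate. Taking the first maximizing index in a fixed ordering of $\mathbb Z$ makes $k(v)$ and $c(v)$ measurable.

For the third statement, apply Lemma 3.2 to $g_i=\mathrm e(h_i)$. Since $\chi$ is integer-valued, $\eta=O(\delta)$. Call the resulting index $b$. Let $\tilde h_i(s)$ be a real number nearest to $h_i(s)$ with $\mathrm e(\tilde h_i(s))=c_i\mathrm e(bs)$. Then $\|\tilde h_i-h_i\|=O(\delta)$. Because $c_3=c_1c_2$, both sides of (3.1) are integers. Their difference has norm $O(\delta)$, so it vanishes outside a set of measure $O(\delta^2)$. ∎

Now take two characters $f,f^\circ$ and two carries $\chi,\chi^\circ$. Their *product test* consists of three new waves $F_1,F_2,F_3$ over $y$, $z$, $y+z$, respectively, and the condition

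$$
\big(1+\chi(f-1)\big)F_1F_2=\big(1+\chi^\circ(f^\circ-1)\big)F_3 .\tag{3.2}
$$

For binary $\chi$, the factor $1+\chi(f-1)$ equals $f^\chi$.

**Lemma 3.4.** *Let $a,a^\circ$ be the frequencies and $b,b^\circ$ the degrees.*

1. *If the characters and carries are standard solutions and $ab=a^\circ b^\circ$, then the product test can be satisfied exactly.*
2. *If a test contains the product test, then every rounded candidate with sufficiently small $\delta$ satisfies $ab=a^\circ b^\circ$. The threshold for $\delta$ is independent of these four integers.*

*Proof.* In the first case, the function $k(s)=a^\circ\{b^\circ s\}-a\{bs\}$ is integer-valued, and

$$
a\chi+k(y)+k(z)=a^\circ\chi^\circ+k(y+z).
$$

The three standard waves with this function $k$ satisfy (3.2).

For the second statement, replace the characters and waves in (3.2) by their approximations from Lemma 3.3. All factors are unimodular, so the two sides still differ by $O(\delta)$. For fixed $(y,z)$, each side is now a unimodular multiple of an integer-frequency exponential in $w$. Two such functions with different frequencies have distance $\sqrt2$. Therefore

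$$
a\chi+k_1(y)+k_2(z)=a^\circ\chi^\circ+k_3(y+z)
$$

outside a set of measure $O(\delta^2)$. Put $\psi_i=a\tilde h_i-a^\circ\tilde h_i^\circ+k_i$. By (3.1), the identity of real numbers

$$
\psi_1(y)+\psi_2(z)=\psi_3(y+z)
$$

holds outside a set of measure $O(\delta^2)$. The size of the integers plays no role here, because the identities that we combine are exact on the remaining set.

For every $\tau\in[0,1]$, Lemma 3.2 applies to $g_i=\mathrm e(\tau\psi_i)$ with $\eta=O(\delta)$, uniformly in $\tau$. If $\delta$ is small, then $\eta\le1/2$. Thus $\mathrm e(\tau\psi_1)$ has a Fourier coefficient of modulus at least $7/8$. By Parseval's identity, all its other coefficients have modulus less than $1/2$.

The map $\tau\mapsto\mathrm e(\tau\psi_1)$ is continuous into $L^2$ by dominated convergence. Hence the index of the large coefficient does not depend on $\tau$. At $\tau=0$ this index is $0$. At $\tau=1$ it is $ab-a^\circ b^\circ$, since $\mathrm e(\psi_1(s))$ is a constant multiple of $\mathrm e((ab-a^\circ b^\circ)s)$. ∎

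**Theorem 3.5.** *Let $\mathcal D\subset\mathbb N\times\mathbb Z$ be computably enumerable. There are tests $\mathcal T_n$, $n\in\mathbb N$, with distinguished complex unknowns $f_0,f_2$, in which $n$ occurs only in the direction $d=(0,n,1)$ of conditions (T2). There are also constants $\delta_0,L>0$, independent of $n$, such that the following hold.*

1. *If $(n,k)\in\mathcal D$, then $\mathcal T_n$ has a solution with $f_0=\mathrm e(w)$ and $f_2=\mathrm e(kw)$.*
2. *For every candidate with defect $\delta\le\delta_0$, there are integers $a_0,a_2$ and unimodular $c_0,c_2$ with*
$$
\|f_j-c_j\mathrm e(a_jw)\|\le L\delta,\qquad j=0,2.
$$
*The integer $a_0$ is odd. If $|a_0|=1$, then $(n,a_0a_2)\in\mathcal D$.*

*Proof.* Take the system (2.1) for $\mathcal D$. For each variable $Y_j$, introduce a character $f_j$ and a carry $\chi_j$. Write $a_j$ and $b_j$ for their frequency and degree. Impose the following conditions, using auxiliary unknowns for shifted functions and products:

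- $f_0(w+\frac12)=-f_0(w)$;
- $(h(y+\frac12)-h(y))^2=\frac14$, where $h$ is the function $h_1$ of the carry $\chi_0$;
- the product test for $a_jb_0=a_0b_j$, for every $j$;
- the product test for $a_ib_j=a_lb_0$, for every equation $Y_iY_j=Y_l$;
- $f_if_j=f_l$, for every equation $Y_i+Y_j=Y_l$;
- $E_{(0,n,1)}\big(f_0'\overline{f_1}\big)=f_0'\overline{f_1}$.

If $(n,k)\in\mathcal D$, take a corresponding solution of (2.1) and the standard characters and carries with $a_j=b_j=Y_j$. Lemma 3.4 supplies the waves. This proves the first statement.

Conversely, round a candidate with small defect and apply Lemma 3.3. The first condition forces $a_0$ to be odd. The second gives $\|\mathrm e(h(\cdot+\frac12))+\mathrm e(h)\|=O(\delta)$, so $b_0$ is odd and in particular nonzero. The product identities follow from Lemma 3.4. Orthogonality gives $a_i+a_j=a_l$ for every additive equation. Finally, $E_{(0,n,1)}$ annihilates $\mathrm e(a_0y-a_1w)$ unless $a_1=na_0$, so the last condition forces this equality. None of the thresholds depends on $n$.

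If $|a_0|=1$, put $Y_j=a_0a_j$. Then $b_j=Y_jb_0$, and dividing by $b_0$ shows that the $Y_j$ solve (2.1). Since $Y_0=1$ and $Y_1=n$, we obtain $(n,a_0a_2)\in\mathcal D$. ∎

## 4. Realization of prescribed ISS gains by boundary control systems

We now build a linear system whose worst-case inputs solve the nonlinear test of Section 3. The nonlinearity is supplied entirely by the constraint $|u|\le1$.

### 4.1. Motivational example

Let $m=3$. A *block* is a group of three state components. Its *inflow* and *outflow* are its traces at $z=0$ and $z=1$, and its *energy* is its squared $L^2$ norm. We call a block *plain* if it satisfies $(\partial_t+\partial_z)x=0$. A plain block with inflow $g(t)$ has state $g(t-z)$ and outflow $g(t-1)$.

Feed $u$ into two plain blocks in series, and give a third plain block the inflow $\frac12(u(t)+u(t-1))$. Write $u_\ell(z,y,w)=u(T-\ell-z,y,w)$. For $T\ge2$,

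$$
\|x(T)\|_X^2=\|u_0\|^2+\|u_1\|^2+\tfrac14\|u_0+u_1\|^2\le3 .
$$

Equality holds exactly when $u_0=u_1$ is a field of unit vectors. Different time windows of the input thus act as separate unknowns on $\mathbb T^3$. Maximizing the energy enforces unit length and linear relations between them.

### 4.2. Reduction to unit vector fields

A *vector test* has unknowns $V_0,\dots,V_{J-1}$ on $\mathbb T^3$ with values in the closed unit ball of $\mathbb R^3$. Its conditions are:

- $|V_j|^2=1$ for all $j$;
- $V(p)=(V_j(p))_j\in\mathcal L$, for a subspace $\mathcal L\subset\mathbb R^{3J}$ defined over $\mathbb Q$;
- finitely many conditions (T2) and (T3), imposed on whole vectors.

The defect is defined as before, with $\|\operatorname{dist}(V,\mathcal L)\|$ as the contribution of the second condition.

**Lemma 4.1.** *Theorem 3.5 also holds for vector tests, with $V_0,V_2$ in place of $f_0,f_2$ and with $\mathbb C$ identified with $\mathbb R^2\times\{0\}$.*

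*Proof.* Use

$$
\phi\psi=\Big(\frac{\phi+\psi}2\Big)^2-\Big(\frac{\phi-\psi}2\Big)^2
$$

repeatedly, with new unknowns for the intermediate values. This reduces all conditions (T1) to affine equations and equations $\psi=\phi^2$. Solutions extend with values in $[-1,1]$. A candidate for the new test with defect $\delta$ restricts to a candidate for the old test with defect $O(\delta)$.

Represent each scalar unknown as the first coordinate of its own vector, and impose its conditions (T2) and (T3) on that vector. Add a vector $(\iota,0,0)$, required to be invariant along the three coordinate axes. Multiply the constant term of each affine equation by $\iota$. For each equation $\psi=\phi^2$, add two vectors of the form

$$
\Big(\phi,\frac{\iota-\psi}2,\zeta\Big),\qquad\Big(0,\frac{\iota+\psi}2,\zeta\Big),\tag{4.1}
$$

with a common third coordinate. Finally, add $V_j=(\operatorname{Re}f_j,\operatorname{Im}f_j,0)$ for $j=0,2$, and number the remaining vectors arbitrarily. These homogeneous linear requirements define $\mathcal L$.

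The scalar solutions of Theorem 3.5 lift to vector solutions. Take $\iota=1$, represent $\phi$ by $(\phi,\sqrt{1-\phi^2},0)$, and put $\zeta=\sqrt{1-(1+\psi)^2/4}$.

Conversely, let a vector candidate have defect $\delta$. Then $\iota$ is within $O(\delta)$ of a constant, and $\|1-\iota^2\|=O(\delta)$. After replacing $V$ by $-V$ if necessary, $\|\iota-1\|=O(\delta)$. The squared lengths of the vectors in (4.1) differ by $\phi^2-\iota\psi$. Hence the first coordinates form a scalar candidate with defect $O(\delta)$, and Theorem 3.5 applies. The change of sign affects only $c_0$ and $c_2$. ∎

### 4.3. Characterization of the optimal gains

**Proposition 4.2.** *Let $\mathcal D\subset\mathbb N\times\mathbb Z$ be computably enumerable and contain $\mathbb N\times\{0\}$. There are nilpotent rational systems $\Sigma_n$ with $m=3$, and positive rationals $H,\lambda$ independent of $n$, such that*

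$$
\gamma_*(\Sigma_n)^2=H+\lambda^2\Big(\frac8{\pi^2}+\frac12\sup_{k:\,(n,k)\in\mathcal D}\sin^2(2\sqrt2\,\pi k)\Big).\tag{4.2}
$$

*Only $A_1$ depends on $n$, and it does so affinely.*

*Proof.* We construct the system, relate its energy to the defect of the test, and then maximize over inputs. Throughout, $J,\mathcal L,\delta_0,L$ belong to the vector test of Lemma 4.1. The rational $\lambda>0$ is chosen in Step 3.

**Step 1: Construction.** To describe the states, let $x_0=0$ and $\|u\|_\infty\le1$, extend $u$ by zero to negative times, and fix $T>0$. Put

$$
U_\ell(z,y,w)=u(T-\ell-z,y,w),\qquad z>0 .
$$

Let $u_\ell$ be the restriction of $U_\ell$ to $\Omega$, regarded as a function on $\mathbb T^3$, and set $V_j=u_{3j+1}$. The system has the following parts.

(a) A delay line of plain blocks $\xi_0,\dots,\xi_{3J-1}$ in series, with inflow $u$. Then $\xi_\ell(T)=u_\ell$, and each block has energy at most $1$. Through $K$ and $G$, the signals $u(t-\ell)$, $0\le\ell\le3J$, are available as inflows for other blocks.

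(b) A group of $3J$ plain blocks with joint inflow $\Pi\,(u(t-\ell))_{0\le\ell<3J}$. Here $\Pi$ is the orthogonal projection onto

$$
\{(v_0,v_0,v_0,v_1,v_1,v_1,\dots):\ (v_j)_j\in\mathcal L\}\subset\mathbb R^{9J}.
$$

It is a rational matrix. The joint state at time $T$ is $\Pi(u_\ell)_\ell$, with energy at most $3J$.

(c) For each condition $V_j=E_dV_j$, a block $q$ with zero inflow and

$$
\big((1+d_0)\partial_t+\partial_z-d_1\partial_y-d_2\partial_w\big)q=\xi_{3j},
$$

followed by a plain block $r$ whose inflow is the outflow of $q$. Integration along characteristics gives

$$
q(T,p)=\int_0^zU_{3j}(p+sd)\,ds,\qquad r(T,p)=\int_0^1U_{3j+1}(p+sd)\,ds .\tag{4.3}
$$

The energies are at most $1/3$ and $1$, respectively.

(d) For each condition $V_i=V_j(\cdot+\sigma)$, a block $q$ with $(\partial_t+\partial_z-\sigma\cdot\nabla)q=0$ and inflow $u(t-3j)$. It is followed by a plain block $r$ with inflow $\frac12\big(u(t-3i-1)+q|_{z=1}\big)$. Then

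$$
\|q(T)\|=\|u_{3j}\|,\qquad r(T)=\tfrac12\big(V_i+V_j(\cdot+\sigma)\big).
$$

Both energies are at most $1$.

(e) A block $r_0$ with zero inflow and $(\partial_t+\partial_z-\partial_w)r_0=4\lambda\xi_1$. Thus

$$
r_0(T,z,y,w)=4\lambda\int_0^zV_0(z,y,w+s)\,ds .
$$

(f) A pair of blocks $(q,q')$ with inflow $(u(t-6),0)$ and

$$
(\partial_t+\partial_z)\begin{pmatrix}q\\q'\end{pmatrix}+S\,\partial_w\begin{pmatrix}q\\q'\end{pmatrix}=0,\qquad S=\begin{pmatrix}I&I\\I&-I\end{pmatrix},
$$

followed by a plain block $r_2$ with inflow $\lambda q'|_{z=1}$. At frequency $k$ in $w$, the pair propagates by the unitary matrix $\exp(-2\pi ikzS)$. Its energy is therefore $\|u_6\|^2\le1$. Since $S^2=2I$, the state $r_2(T)$ is obtained from $V_2=u_7$ by the Fourier multiplier $-i\lambda\sin(2\sqrt2\,\pi k)/\sqrt2$.

After dividing the equations for $q$ in (c) by $1+d_0$, we have a rational system (1.1). The parameter $n$ occurs only as a transverse speed in (c). For $u=0$ and any initial state, the delay line is empty at time $3J$, and all other blocks are empty at time $3J+3$. Hence the system is nilpotent.

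Let $H$ be the sum of the energy bounds stated above. They cover all blocks except $r_0$ and $r_2$. Write

$$
\|x(T)\|_X^2=H-\Delta+\lambda^2R,\qquad\lambda^2R=\|r_0(T)\|^2+\|r_2(T)\|^2 .\tag{4.4}
$$

Then $\Delta$ is a sum of nonnegative shortfalls, one for each bound. Neither $\Delta$ nor $R$ depends on $\lambda$.

**Step 2: Energy and defect.** We show that $V$ has defect at most $3\sqrt\Delta$. From (a),

$$
\big\|1-|V_j|^2\big\|^2\le\int(1-|V_j|^2)\le\Delta .
$$

From (b), $\|(I-\Pi)(u_\ell)_\ell\|^2\le\Delta$, and therefore

$$
\|\operatorname{dist}(V,\mathcal L)\|\le\sqrt\Delta,\qquad\|u_{3j+2}-V_j\|\le2\sqrt\Delta .\tag{4.5}
$$

From (d) and the parallelogram law, $\|V_i-V_j(\cdot+\sigma)\|\le2\sqrt\Delta$.

For (c), formula (4.3) gives

$$
\int_\Omega\int_0^1|U_{3j+1}(p+sd)-r(T,p)|^2\,ds\,dp\le1-\|r(T)\|^2\le\Delta .
$$

As $d_0\in\{0,1\}$, this integral involves only the windows $u_{3j+1}$ and $u_{3j+2}$. By (4.5), replacing $U_{3j+1}$ by the periodic function $V_j$ costs at most $2\sqrt\Delta$ in $L^2(ds\,dp)$. The mean in $s$ minimizes the mean square deviation, so

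$$
\begin{aligned}
\|V_j-E_dV_j\|^2&=\iint|V_j(p+sd)-E_dV_j(p)|^2\,ds\,dp\\
&\le\iint|V_j(p+sd)-r(T,p)|^2\,ds\,dp\le9\Delta .
\end{aligned}
$$

This proves the bound on the defect.

Conversely, let $V$ solve the vector test. Take $T=3J$ and define the input by $u_{3j}=u_{3j+1}=u_{3j+2}=V_j$. All energy bounds are then attained. In particular, $q(T)=zV_j$ and $r(T)=V_j$ in (c). Thus $\Delta=0$.

**Step 3: Maximization.** Taking Fourier coefficients in $w$, we have

$$
R=\sum_{j\in\{0,2\}}\int_0^1\!\!\int_{\mathbb T}\sum_k\mu_j(z,k)\,|\hat V_j(z,y,k)|^2\,dy\,dz,
$$

where

$$
\mu_0(z,k)=16\Big|\int_0^z\mathrm e(ks)\,ds\Big|^2,\qquad\mu_2(z,k)=\tfrac12\sin^2(2\sqrt2\,\pi k).
$$

Both weights are even in $k$, with $\mu_0\le16$ and $\mu_2\le1$. Also, $\int_0^1\mu_0(z,k)\,dz=8/(\pi k)^2$ for $k\ne0$. Since $\sum_k|\hat V_j(z,y,k)|^2\le1$, we always have $R\le17$. Choose $\lambda$ with

$$
153\lambda^2\le\min\{\delta_0^2,L^{-2}\}.
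$$

If $3\sqrt\Delta>\delta_0$, then $\lambda^2R\le\Delta$, and (4.4) gives $\|x(T)\|_X^2\le H$.

Otherwise, Lemma 4.1 yields integers $a_0,a_2$. The frequencies of $V_j$ other than $\pm a_j$ have total squared norm at most $9L^2\Delta$. Hence

$$
R\le\frac8{\pi^2a_0^2}+\tfrac12\sin^2(2\sqrt2\,\pi a_2)+153L^2\Delta .
$$

In (4.4), the last term is absorbed by $-\Delta$. We obtain

$$
\|x(T)\|_X^2\le H+\lambda^2\Big(\frac8{\pi^2a_0^2}+\tfrac12\sin^2(2\sqrt2\,\pi a_2)\Big).\tag{4.6}
$$

If $|a_0|\ge3$, the bracket is at most $8/(9\pi^2)+1/2<8/\pi^2$. If $|a_0|=1$, then $(n,a_0a_2)\in\mathcal D$. This proves the upper bound in (4.2).

For each $(n,k)\in\mathcal D$, the solution from Lemma 4.1 gives an input with $\Delta=0$ and $R=8/\pi^2+\frac12\sin^2(2\sqrt2\,\pi k)$. This proves the lower bound. ∎

We can now describe all positive optimal gains.

**Theorem 4.3.** *For a real number $g>0$, the following are equivalent.*

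1. *The number $g$ is lower semicomputable.*
2. *The number $g$ is the optimal gain, in the norms of (1.2), of an ISS rational system (1.1).*
3. *The number $g$ is the optimal gain of a nilpotent rational system with $m=3$.*

*Proof.* The third statement implies the second, and the second implies the first by Lemma 2.5.

For the remaining implication, let $\alpha_n$ be the supremum of $0$ and the rationals in $[0,1]$ printed by the $n$th Turing machine. Every lower semicomputable number in $[0,1]$ is one of the $\alpha_n$. The set

$$
\mathcal D=\{(n,k)\in\mathbb N\times\mathbb Z:\ k=0\ \text{ or }\ \sin^2(2\sqrt2\,\pi k)<\alpha_n\}
$$

is computably enumerable. The numbers $\sin^2(2\sqrt2\,\pi k)$ are dense in $[0,1]$, so Proposition 4.2 gives

$$
\gamma_*(\Sigma_n)^2=H'+\tfrac12\lambda^2\alpha_n,\qquad H'=H+8\lambda^2/\pi^2 .
$$

The number $H'$ is computable and independent of $n$.

Given a lower semicomputable $g>0$, choose a rational $\theta>0$ with $H'<(g/\theta)^2<H'+\lambda^2/2$. The number $2\lambda^{-2}\big((g/\theta)^2-H'\big)$ is lower semicomputable and lies in $(0,1)$. It therefore equals $\alpha_n$ for some $n$. Replacing $G$ by $\theta G$ in $\Sigma_n$ gives the optimal gain $g$. ∎

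## 5. Example: systems that encode the halting problem

We first answer Problem 2.7.

**Corollary 5.1.** *There is a nilpotent rational system with $m=3$ such that every computable sequence of rationals $g_n$ has the following properties.*

1. *If every function $s\mapsto g_ns$ is a valid gain in (1.2), then $\inf_ng_n>\gamma_*$.*
2. *For every computable sequence of positive rationals $\varepsilon_n\to0$, the inequality $|g_n-\gamma_*|>\varepsilon_n$ holds for infinitely many $n$.*

*Proof.* Apply Theorem 4.3 to $g=\sum_{n\in\mathcal H}4^{-n}$. This number is lower semicomputable. It is not computable, because sufficiently accurate approximations determine membership in $\mathcal H$.

If the first statement failed, $\gamma_*$ would be the infimum of the $g_n$. If the second failed, it would be the infimum of a tail of the sequence $g_n+\varepsilon_n$. In either case $\gamma_*$ would be computable. ∎

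Problem 2.6 is unsolvable at a fixed tolerance, even for coupled scalar transport equations.

**Theorem 5.2.** *There are $\varepsilon>0$ and nilpotent rational systems $\Sigma_n$, $n\in\mathbb N$, with $m=3$ and diagonal $A_0,A_1,A_2$, whose optimal gains in (1.2) satisfy*

$$
\gamma_*(\Sigma_n)\ge1+\varepsilon\quad\text{if }n\in\mathcal H,\qquad
\gamma_*(\Sigma_n)\le1-\varepsilon\quad\text{if }n\notin\mathcal H .
$$

*The number of equations and the time after which the free evolution vanishes are independent of $n$. Only $A_1$ depends on $n$, and it does so affinely. In particular, Problem 2.6 has no solution for this $\varepsilon$.*

*Proof.* Carry out the construction of Proposition 4.2 for $\mathcal D=\mathcal H\times\{0\}$. Omit part (f) and its contribution to $H$. The matrices $A_0,A_1,A_2$ are then diagonal, and Steps 2 and 3 apply with $\mu_2=0$.

If $n\in\mathcal H$, the test has a solution with $V_0=\mathrm e(w)$, so $\gamma_*^2\ge H+8\lambda^2/\pi^2$. If $n\notin\mathcal H$, the case $|a_0|=1$ cannot occur in Step 3. Then (4.6), without the sine term, gives $\gamma_*^2\le H+8\lambda^2/(9\pi^2)$. Multiply $G$ by a fixed rational number that places $1$ strictly between the two resulting bounds for $\gamma_*$.

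An algorithm solving Problem 2.6 would return $g>1$ for $n\in\mathcal H$ and $g\le1-\varepsilon^2$ otherwise. It would therefore decide $\mathcal H$. ∎

**Remark 5.3.** Consider any sound method of proving ISS estimates by finite certificates that an algorithm can check. Such a certificate might be a discretization with a verified error bound, or a finitely described Lyapunov functional with a verified dissipation inequality. The indices $n$ for which the method certifies the gain $\gamma(s)=s$ form a computably enumerable subset of $\mathbb N\setminus\mathcal H$. The method therefore fails for infinitely many systems that satisfy $\gamma_*\le1-\varepsilon$.

## 6. Discussion

We have determined which positive numbers occur as optimal ISS gains of the rational systems (1.1). Approximation from below is always possible, and it is the only restriction on the value. Consequently, an extension of the approach of [8] to this class cannot always give certified gains arbitrarily close to the optimal one, whichever discretization is used.

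The obstruction lies at high frequencies. A near-extremal input oscillates at the frequencies given by a solution of a Diophantine equation, and transport preserves these oscillations. The situation changes if the time horizon is a fixed integer and the first derivatives of the input are bounded by a given rational number. Multilinear interpolation on grids then gives computable finite nets of admissible inputs, and Lemma 2.3 makes the worst-case state norm computable. The authors of [8] set out to remove a differentiability requirement on the input from their earlier bounds. For our examples, dropping all derivative bounds is the step at which computability is lost.

The results have several limitations. The systems are built for the purpose and have many equations, and we have not estimated the tolerance $\varepsilon$ in Theorem 5.2. Conservative gains for these nilpotent systems remain available from (2.2). The proof uses the pointwise bound on the input, so it does not cover boundary data measured in $L^2(\mathbb T^2)$. The product test uses three variables, so it also does not cover one or two space dimensions.

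It would be useful to decide these remaining cases, and to find the smallest factor within which a valid gain can always be certified. For the $\ell^\infty\to\ell^2$ norm of real matrices, $\sqrt{\pi/2}$ is the threshold for approximation in polynomial time unless $\mathrm P=\mathrm{NP}$ [7]. We do not know whether the same factor marks the limit of computability for (1.1).
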